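# Exactly optimal stochastic quadratic optimization: What do we gain by averaging over orderings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for strongly convex stochastic optimization usually bound the mean squared error by $\beta$ times the squared initial distance plus $\gamma$ times the trace of the asymptotically optimal covariance. We ask which pairs $(\beta,\gamma)$ are achievable under both additive and multiplicative gradient noise. For quadratic losses whose additive noise is centered given the multiplicative noise, we determine this set exactly, for every sample size, Hessian and noise covariance. The hardest noise deletes samples at random. The optimal estimator is constant-stepsize stochastic approximation, averaged over time and over orderings of the data. When the Hessian is unknown, the same construction gives the exact dimension-free minimax risk of two standard classes of such problems. It also brings the VISOR algorithm of Jiang and Pananjady within an exponentially small term of the optimal $\gamma$. For non-quadratic losses, we find the leading constant of the sample complexity, which is the maximum of a burn-in term and a statistical term rather than their sum.

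## 1 Introduction

We wish to minimize a strongly convex function
$$F(x)=\mathbb E[f(x,z)],\qquad x\in\mathbb R^d,\tag{1.1}$$
given an initial guess $x_0$ and i.i.d. sample functions $f(\cdot,z_1),\dots,f(\cdot,z_n)$. Let $x^\star$ be the minimizer, and put
$$A=\nabla^2F(x^\star),\qquad \Sigma=\operatorname{cov}(\nabla f(x^\star,z)),\qquad \Lambda=A^{-1}\Sigma A^{-1}.$$

The asymptotic theory of this problem is exact. The local minimax risk is $(1+o(1))\operatorname{tr}(\Lambda)/n$, and averaged stochastic approximation (SA) attains it [2, 3, 4].

The finite-sample theory is less precise. Jiang and Pananjady [1] exhibit problems on which sample average approximation and averaged SA perform poorly at moderate $n$. For quadratic problems, their variance-reduced algorithm VISOR satisfies
$$\mathbb E\|\widehat x-x^\star\|_2^2\le \beta\,\|x_0-x^\star\|_2^2+\gamma\operatorname{tr}(\Lambda)\tag{1.2}$$
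with $\beta=2^{-K}$ and $\gamma=120/n$. Each of its $K$ epochs needs order $\sqrt{L/\mu}+\zeta^2/\mu^2$ samples, where $L/\mu$ is the condition number and $\zeta$ is the multiplicative noise level. Their lower bound is $\operatorname{tr}(\Lambda)/(4(\pi^2+1)n)$. It is proved on instances with $\zeta=0$, so it does not show what multiplicative noise costs.

### 1.1 An illustrative calculation: Why does averaged SA fail?

The running example of [1] has a parameter $s\ge1$, minimizer $x^\star=(1,1)^\top$, and stochastic gradients
$$\nabla f(x,z)=\left(\begin{bmatrix}s^2&0\\0&1\end{bmatrix}\pm s\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right)(x-x^\star)+\xi .$$
The sign is uniform and independent of $\xi\sim\mathcal N(0,\operatorname{diag}(s^4,1))$. Thus $\operatorname{tr}(\Lambda)=2$.

Take $x_0=0$ and $n=200s^2$ as in [1], and run SA with stepsize $1/(1+4s^2)$. Let $\bar x$ be any fixed convex combination of the iterates. Let $\widehat x$ be the last iterate, averaged over all $n!$ orderings of the same samples. Appendix A.4 shows that
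$$n\,\mathbb E\|\bar x-x^\star\|_2^2\ge \frac{s^2}{40},\qquad\text{whereas}\qquad n\,\mathbb E\|\widehat x-x^\star\|_2^2\le 2.15+10ne^{-40}.\tag{1.3}$$
So the failure in this example comes from the dependence of SA on the order of the data. VISOR also depends on that order. This suggests two questions.

- **Q1.** For a given $n$, exactly which pairs $(\beta,\gamma)$ can an estimator achieve in (1.2)?
- **Q2.** Does averaging SA over orderings achieve them?

### 1.2 Contributions and organization

Let $R>0$ denote the relative multiplicative noise level, which is $\zeta^2/\mu^2$ in the setting of [1]. Throughout,
$$p=\frac1{1+R},\qquad q=1-p,\qquad N\sim\operatorname{Bin}(n,p).$$
For $0<\alpha<\infty$, define
$$\beta_n(\alpha)=\mathbb E\,\frac{\alpha^2}{(N+\alpha)^2},\qquad \gamma_n(\alpha)=p\,\mathbb E\,\frac{N}{(N+\alpha)^2},\tag{1.4}$$
and extend both to $[0,\infty]$ by continuity. At $\alpha=0$ this gives $\beta_n(0)=q^n$ and
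$$\gamma_n^\star:=\gamma_n(0)=p\,\mathbb E\big[\mathbf 1\{N\ge1\}/N\big].$$

1. **The exact trade-off.** Consider quadratic losses whose additive noise is centered given the sample Hessian. For every fixed Hessian and nonzero noise covariance, the curve (1.4) is the boundary of the achievable set (Theorem 5.1). Order-averaged SA attains every point on it. The same curve is exact for heteroscedastic linear regression with known design covariance (Corollary 5.2).

2. **Unknown Hessians.** With a scalar stepsize, order-averaged SA attains the exact dimension-free minimax risk over such quadratic problems, provided the samples are convex or $L/\mu\le1+2R$ (Theorem 5.3). In the second case it satisfies (1.2) with $(q^n,\gamma_n^\star+4q^n)$ (Theorem 5.4). For any condition number, order-averaged VISOR attains $\gamma_n^\star$ up to an exponentially small term, with the same order of burn-in as VISOR (Corollary 5.6).

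3. **Non-quadratic losses.** After dropping both the quadratic and the centering assumptions from Theorem 5.3, we still determine the sample complexity up to a factor $1+o(1)$ (Corollary 6.2).

Section 2 states the assumptions. Section 3 proves the lower bound, and Section 4 develops the estimator. Sections 5 and 6 treat quadratic and general losses. Longer calculations appear in the appendix.

### 1.3 Related work

**Finite-sample guarantees.** Bounds with the efficient leading term are known for averaged SA, streaming SVRG and ROOT-SGD [4, 5, 6], and for least squares [7]. Recent work analyzes SGD itself sharply. Cortild et al. [8] find the best bias coefficient in two-term bounds like (1.2). Grimmer and Shen [9] compute its exact worst case for smooth convex problems with bounded variance. Zhao, Li and Gu [10] characterize tail-averaged SGD up to constants. Our lower bounds apply to every estimator with full access to the sample functions. The contraction factor $q$ is familiar from randomized Kaczmarz and SGD [11, 12].

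**Exact minimax risks.** The limit $R\to0$ of Theorem 5.3 is Pinsker's bound for a ball [13], and we use the usual Gaussian-prior argument for it. Mourtada [14] finds the exact minimax risk of linear regression for a fixed design law and bounded conditional noise variance. Our classes constrain the design and the noise only through moments. The Bayes calculation in Section 3 is a static case of filtering with intermittent observations [15]. To our knowledge, it was not known that this model is least favorable among all noises obeying the same moment bound.

**Averaging over orderings.** Symmetrization and its orthogonal expansion go back to Halmos and Hoeffding [16, 17]. Permutation averaging of a recursive estimator appears in [18]. U-statistics for functionals of an inverse matrix appear in [19, 20]. The closest construction we know is that of Chang and Kuchibhotla [21], who use U-statistic corrections, evaluated along random permutations, to obtain asymptotically efficient estimates of smooth functionals. Appendix A.3 also uses the standard fact that subsampling damps high-order terms of the expansion; see, for example, [22].

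### 1.4 Notation

The norm $\|\cdot\|$ comes from an arbitrary inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the Euclidean norm. Matrices carry the induced operator norms. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $e_0=x_0-x^\star$. A subscript $i$ refers to the sample $z_i$.

The variables $\chi_1,\chi_2,\dots$ are i.i.d. Bernoulli$(p)$, and $N'\sim\operatorname{Bin}(n-1,p)$. We use the identities $Rp=q$ and
$$\mathbb E[Nh(N)]=np\,\mathbb E[h(N'+1)].\tag{1.5}$$

## 2 Formal setup and examples

Sample gradients are unbiased and have finite second moments. Write
$$\xi_z=\nabla f(x^\star,z),\qquad h_z(x)=\nabla f(x,z)-\xi_z .$$
The first assumption is the Euclidean setting of [1], without its condition on the Hessian's Lipschitz constant.

**Assumption A.** The function $F$ is $\mu$-strongly convex and $L$-smooth. For some $\zeta>0$ and all $x,x'$,
$$\mathbb E\|\nabla f(x,z)-\nabla F(x)-\nabla f(x',z)+\nabla F(x')\|_2^2\le\zeta^2\|x-x'\|_2^2 .$$
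We set $R=\zeta^2/\mu^2$, and call the parameters *noise-dominated* if $L/\mu\le1+2R$.

The following is a common alternative.

**Assumption A′.** The function $F$ is $\mu$-strongly convex, and each $f(\cdot,z)$ is convex and $\ell$-smooth, with $\ell>\mu$. We set $R=\ell/\mu-1$, so that $p=\mu/\ell$.

The exact results need two further conditions.

**Assumption B (quadratic samples).** We have $f(x,z)=\frac12x^\top A_zx+b_z^\top x$, with $A_z$ symmetric and $A=\mathbb EA_z\succ0$.

**Assumption C (exogeneity).** We have $\mathbb E[\xi_z\mid A_z]=0$.

Under Assumption B, put $\Delta_z=A_z-A$ and $\tau^2=\mathbb E\|A^{-1}\xi_z\|^2$. In the Euclidean norm, $\tau^2=\operatorname{tr}(\Lambda)$. In a general norm, we measure multiplicative noise by the condition
$$\mathbb E\|A^{-1}\Delta_zu\|^2\le R\|u\|^2\quad\text{for all }u.\tag{2.1}$$
Assumption A implies (2.1) in the Euclidean norm.

**Example 1: The problem of Section 1.1.** Assumptions A, B and C hold with $\mu=1$, $L=s^2$ and $\zeta=2s$. These parameters are noise-dominated. ♣

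**Example 2: Least-squares regression.** Let $y=\phi^\top x^\star+\epsilon$ with $\mathbb E[\epsilon\mid\phi]=0$, and use the loss $\frac12(y-\phi^\top x)^2$. Up to a constant in the loss, Assumptions B and C hold with $A_z=\phi\phi^\top$ and $\xi_z=-\epsilon\phi$. Let $H=\mathbb E\phi\phi^\top\succ0$, and suppose that
$$\mathbb E\big[\|\phi\|_{H^{-1}}^2\phi\phi^\top\big]\preceq\tilde\kappa H.\tag{2.2}$$
In the norm $\|\cdot\|_H$, condition (2.1) holds with $R=\tilde\kappa-1$, and $\tau^2=\operatorname{tr}(H^{-1}\Sigma)$. ♣

We record a standard one-step estimate.

**Lemma 2.1.** *Suppose that Assumption A holds with noise-dominated parameters, or that Assumption A′ holds. For $0\le c\le p$,*
$$\mathbb E\big\|x-x^\star-\tfrac c\mu h_z(x)\big\|_2^2\le\big(1-2c+c^2/p\big)\|x-x^\star\|_2^2 .$$
*Under Assumption B we also have $\|I-\frac p\mu A\|_2\le q$.*

*Proof.* In the first case, $c/\mu\le2/(L+\mu)$. The population gradient step is therefore $(1-c)$-Lipschitz. The centered noise adds at most $c^2R\|x-x^\star\|_2^2$, and $(1-c)^2+c^2R=1-2c+c^2/p$.

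In the second case, expand the square. Then use cocoercivity, $\|h_z(x)\|_2^2\le\ell\,h_z(x)^\top(x-x^\star)$, followed by strong convexity of $F$.

In both cases the spectrum of $\frac p\mu A$ lies in $[p,2-p]$, which gives the last claim. ∎

## 3 Warmup: Missing observations

Fix $x_0$, a norm, $A\succ0$, a nonzero $\Sigma\succeq0$, and $R>0$. Let $\mathcal C(A,\Sigma,R)$ contain all instances with this Hessian and noise covariance that satisfy Assumptions B and C and condition (2.1). As in the local classes of [1], the Hessian is fixed and the minimizer varies.

Call $(\beta,\gamma)\in[0,\infty)^2$ *achievable* if some estimator based on $n$ samples satisfies
$$\mathbb E\|\widehat x-x^\star\|^2\le\beta\|e_0\|^2+\gamma\tau^2\tag{3.1}$$
on every instance of the class.

### 3.1 Information-theoretic lower bound

Consider the *missing-observation instance*
$$\nabla f(x,z_i)=\frac{\chi_i}{p}A(x-y_i),\qquad y_i\sim\mathcal N(x^\star,p\Lambda),\tag{3.2}$$
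where $y_i$ is independent of $\chi_i$. Its Hessian is $A$, its noise covariance is $\Sigma$, and it is exogenous. Also, $A^{-1}\Delta_i=(\chi_i/p-1)I$, and $\chi_i/p$ has variance $R$. Hence it belongs to $\mathcal C(A,\Sigma,R)$ for every $x^\star$.

**Proposition 3.1.** *Every achievable pair satisfies*
$$\frac p\alpha\,\beta+\gamma\ge p\,\mathbb E\frac1{N+\alpha}\qquad\text{for all }0<\alpha<\infty.\tag{3.3}$$
*Consequently, $\beta\ge\beta_n(\alpha)$ and $\gamma\ge\gamma_n(\alpha)$ for some $\alpha\in[0,\infty]$. Moreover,*
$$\gamma\ge\gamma_n^\star-2\sqrt{p\beta\gamma_n^\star}.\tag{3.4}$$

*Proof.* Give $x^\star$ the prior $\mathcal N(x_0,\frac p\alpha\Lambda)$ in (3.2). The data reveal the $\chi_i$ and the $N=\sum_i\chi_i$ vectors $y_i$ with $\chi_i=1$. The posterior mean and covariance are
$$\frac{\alpha x_0+\sum_i\chi_iy_i}{\alpha+N}\qquad\text{and}\qquad\frac{p}{N+\alpha}\Lambda .\tag{3.5}$$
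If $\Lambda$ is singular, this calculation takes place on $x_0+\operatorname{range}(\Lambda)$. The Bayes risk is therefore $p\tau^2\,\mathbb E(N+\alpha)^{-1}$. Averaging (3.1) over the prior gives (3.3).

Multiplying (3.3) by $\alpha/p$ and letting $\alpha\to0$ yields $\beta\ge q^n$. There are now three cases.

- If $\beta\ge1$, take $\alpha=\infty$.
- If $q^n<\beta<1$, choose $\alpha$ with $\beta_n(\alpha)=\beta$. The pair (1.4) satisfies (3.3) with equality at this $\alpha$, so $\gamma\ge\gamma_n(\alpha)$.
- If $\beta=q^n$, then (3.3) reads $\gamma\ge p\,\mathbb E[\mathbf 1\{N\ge1\}/(N+\alpha)]$. Let $\alpha\to0$.

Finally, $(N+\alpha)^{-1}\ge(1-\alpha)/N$ for $N\ge1$. Thus $\gamma\ge(1-\alpha)\gamma_n^\star-p\beta/\alpha$, and optimizing over $\alpha$ gives (3.4). ∎

### 3.2 The price of multiplicative noise

By (3.4), $\gamma_n^\star$ is the benchmark for any method that forgets its initial point exponentially fast. The next lemma expands it in the quantities
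$$r_k=R^k\Big/\binom{n-1}{k},\qquad 0\le k\le n-1.$$

**Lemma 3.2.** *We have*
$$\gamma_n^\star=\frac1n\sum_{k=0}^{n-1}r_k\,\mathbb P(N>k)^2\qquad\text{and}\qquad \gamma_n^\star\le\frac1n\min\Big\{2,\;1+\frac3{np}\Big\}.$$

*Proof.* By (1.5), $\gamma_n^\star=np^2\,\mathbb E(N'+1)^{-2}$. Write $N'=\sum_{j<n}\chi_j$. Expand $(N'+1)^{-1}=\int_0^1u^{N'}du$ in the orthonormal basis $\prod_{j\in T}(\chi_j-p)/\sqrt{pq}$. For $|T|=k$, the coefficient is
$$\int_0^1(pq)^{k/2}(u-1)^k(q+pu)^{n-1-k}du=\frac{(-\sqrt R)^k}{p}\int_0^pv^k(1-v)^{n-1-k}dv=\frac{(-\sqrt R)^k\,\mathbb P(N>k)}{np\binom{n-1}k}.$$
Parseval's identity gives the formula.

For $N\ge1$, the number $1/N$ is at most both $\frac2{N+1}$ and $\frac1{N+1}+\frac3{(N+1)(N+2)}$. Applying (1.5) with larger sample sizes gives $\mathbb E\frac1{N+1}\le\frac1{np}$ and $\mathbb E\frac1{(N+1)(N+2)}\le\frac1{(np)^2}$. These prove the upper bound. ∎

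When $np$ is large, the first few probabilities in the sum are exponentially close to one. The expansion then begins
$$\frac1n\left(1+\frac R{n-1}+\frac{2R^2}{(n-1)(n-2)}+\cdots\right).$$

## 4 Our framework: Averaging over orderings

On the instance (3.2), the update $x\leftarrow x-pA^{-1}\nabla f(x,z_i)$ replaces $x$ by $y_i$ if $\chi_i=1$, and does nothing otherwise. SA therefore returns the last observed $y_i$. Its average over orderings is the mean of all observed $y_i$. Stopping at a suitable random time produces the Bayes rule (3.5).

This description of the Bayes rule makes sense on every instance.

> **Algorithm 1 (order-averaged SA).** Input: $x_0$, a gain matrix $G$, and $\alpha\in[0,\infty)$.
>
> 1. Draw $V\in[0,1]$ with $\mathbb P(V>v)=(1-v)^\alpha$ for $0\le v<1$. Independently draw i.i.d. uniform $U_1,\dots,U_n\in[0,1]$.
> 2. Start at $x=x_0$. Visit the samples with $U_i\le V$ in decreasing order of $U_i$, each time setting $x\leftarrow x-G\nabla f(x,z_i)$.
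> 3. Return $\widehat x$, the expectation of the final $x$ over $(V,U)$ with the data held fixed.
>
> For $\alpha=\infty$, return $x_0$.

Equivalently, $\widehat x$ is the average over orderings of a fixed weighted average of SA iterates. For $\alpha=0$ all weight is on the last iterate. For $\alpha=1$ the number of steps is uniform on $\{0,\dots,n\}$, which gives the Polyak–Ruppert average.

### 4.1 A comparison inequality for matrix products

A *word* $\omega=(i_1,\dots,i_k)$ is a sequence of distinct indices. Write $B_\omega=B_{i_k}\cdots B_{i_1}$, with $B_\emptyset=I$. Set operations on words refer to their sets of indices.

**Lemma 4.1.** *Let $B_1,\dots,B_n$ be i.i.d. random matrices such that*
$$\|\mathbb EB_1\|\le q\qquad\text{and}\qquad\mathbb E\|B_1u\|^2\le q\|u\|^2\quad\text{for all }u.\tag{4.1}$$
*For all coefficients $\lambda_\omega\ge0$ and every $u$,*
$$\mathbb E\Big\|\sum_\omega\lambda_\omega B_\omega u\Big\|^2\le\|u\|^2\;\mathbb E\Big(\sum_\omega\lambda_\omega\prod_{i\in\omega}(1-\chi_i)\Big)^2 .$$

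*Proof.* After expanding both squares, it suffices to show that
$$\mathbb E\langle B_\omega u,B_{\omega'}u\rangle\le q^{|\omega\cup\omega'|}\|u\|^2 .$$
Condition on the matrices indexed by $\omega\cap\omega'$. The two vectors are then independent. Their conditional means $W$ and $W'$ are obtained by replacing each unshared factor by $\mathbb EB_1$.

Remove the factors of $W$ one at a time from the left. Each is independent of everything to its right, so (4.1) gives
$$\|W\|_{L^2}\le q^{|\omega\setminus\omega'|+|\omega\cap\omega'|/2}\|u\| .$$
The analogous bound holds for $W'$. Apply Cauchy–Schwarz to $\mathbb E\langle W,W'\rangle$. ∎

The matrices need not commute, and equality holds for $B_i=(1-\chi_i)I$. This is why missing observations are the hardest noise.

### 4.2 Risk of the estimator

**Proposition 4.2.** *Suppose that Assumptions B and C hold and that $B_i=I-GA_i$ satisfies (4.1). Put $\tau_G^2=p^{-2}\,\mathbb E\|G\xi_z\|^2$. Then Algorithm 1 satisfies*
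$$\mathbb E\|\widehat x-x^\star\|^2\le\beta_n(\alpha)\|e_0\|^2+\gamma_n(\alpha)\tau_G^2 .$$
*Suppose instead that Step 3 averages $M$ independent runs on the same data, and that $0<\alpha<\infty$. Then the same bound holds with a pair $(\beta,\gamma)$ satisfying*
$$\frac p\alpha\beta+\gamma\le\Big(1+\frac{np}M\Big)\,p\,\mathbb E\frac1{N+\alpha}.\tag{4.2}$$

*Proof.* The case $\alpha=\infty$ is immediate. Otherwise, let $\omega$ be the word visited in Step 2, and let $\omega^{>i}$ be its part after $i$. Unrolling the recursion gives
$$\widehat x-x^\star=Xe_0-\sum_{i=1}^nX_iG\xi_i,\qquad X=\mathbb E_\omega B_\omega,\qquad X_i=\mathbb E_\omega\big[\mathbf 1\{i\in\omega\}B_{\omega^{>i}}\big].$$
Given $A_1,\dots,A_n$, the vectors $\xi_i$ are independent and centered. Hence these $n+1$ terms are orthogonal. Also, $X_i$ is independent of $\xi_i$, so Lemma 4.1 applies to each term.

Replace every $B_j$ by $1-\chi_j$. Then $X$ becomes the probability that no index with $\chi_j=1$ is visited:
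$$\mathbb E_V(1-V)^N=\frac\alpha{N+\alpha}.$$
For $\alpha=0$, this is read as $\mathbf 1\{N=0\}$.

Similarly, $X_i$ becomes the probability that $U_i\le V$ and that $U_j>U_i$ for every $j\ne i$ with $\chi_j=1$. With $N'=\sum_{j\ne i}\chi_j$, this is
$$\int_0^1(1-u)^{\alpha+N'}du=\frac1{N'+1+\alpha}.$$
The risk is therefore at most $\beta_n(\alpha)\|e_0\|^2+np^2\tau_G^2\,\mathbb E(N'+1+\alpha)^{-2}$. Identity (1.5) gives the first claim.

For the second claim, a single run of $t$ steps has risk at most $q^t\|e_0\|^2+p(1-q^t)\tau_G^2$. The number of steps $T$ satisfies
$$\mathbb Eq^T=\mathbb E(1-pV)^n=\mathbb E\frac{\alpha}{N+\alpha}.$$
For a single run, the left side of (4.2) is therefore
$$p\,\mathbb E\frac{1+N}{N+\alpha}\le p(1+np)\,\mathbb E\frac1{N+\alpha},$$
because $N$ and $(N+\alpha)^{-1}$ are negatively correlated. The risk of an average of $M$ runs equals $1/M$ times the risk of one run plus $1-1/M$ times the risk of $\widehat x$. This proves (4.2). ∎

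Comparing (4.2) with (3.3) shows that $np/\delta$ passes suffice to come within a factor $1+\delta$ of the lower bound.

## 5 Exact guarantees for quadratic losses

### 5.1 A fixed Hessian

**Theorem 5.1.** *Fix any $n\ge1$, any dimension and any Hilbert norm. A pair $(\beta,\gamma)$ is achievable over $\mathcal C(A,\Sigma,R)$ if and only if*
$$\beta\ge\beta_n(\alpha)\quad\text{and}\quad\gamma\ge\gamma_n(\alpha)\qquad\text{for some }\alpha\in[0,\infty].$$
*Algorithm 1 with $G=pA^{-1}$ achieves $(\beta_n(\alpha),\gamma_n(\alpha))$.*

*Proof.* Necessity is Proposition 3.1. For sufficiency, note that $B_i=qI-pA^{-1}\Delta_i$. Thus $\mathbb EB_i=qI$ and
$$\mathbb E\|B_iu\|^2\le(q^2+p^2R)\|u\|^2=q\|u\|^2 .$$
Since $\tau_G=\tau$, Proposition 4.2 applies. ∎

The estimator uses neither $\Sigma$ nor the norm. It is thus optimal simultaneously in all Hilbert norms for which (2.1) holds with the given $R$.

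#### 5.1.1 Consequence for least-squares regression

**Corollary 5.2.** *Fix $H\succ0$, a nonzero $\Sigma\succeq0$, and $\tilde\kappa\ge d$ with $\tilde\kappa>1$. Consider all models of Example 2 with these parameters. Some estimator satisfies*
$$\mathbb E\|\widehat x-x^\star\|_H^2\le\beta\|e_0\|_H^2+\gamma\operatorname{tr}(H^{-1}\Sigma)$$
*on all of them if and only if $(\beta,\gamma)$ satisfies the condition of Theorem 5.1 with $p=1/\tilde\kappa$.*

*Proof.* Sufficiency follows from Theorem 5.1. For necessity, change coordinates so that $H=I$ and $\Sigma=\operatorname{diag}(\sigma_j^2)$. For each $j$, let $\phi$ be $\sqrt{\tilde\kappa}$ times the $j$th basis vector with probability $p$, and in that case let $\epsilon\sim\mathcal N(0,\sigma_j^2)$. With the remaining probability, let $\phi=0$ and $\epsilon=0$.

This model has the required moments. Coordinate $j$ of $x^\star$ is observed $\operatorname{Bin}(n,p)$ times, each with variance $p\sigma_j^2$. The Bayes calculation of Proposition 3.1 applies to each coordinate and gives (3.3). ∎

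The restriction $\tilde\kappa\ge d$ is forced by taking traces in (2.2). The corresponding result in [1, Corollary 5.6] also uses $H$ in its algorithm, and bounds the risk by $121\operatorname{tr}(H^{-1}\Sigma)/n$ after a burn-in. Here $\alpha=0$ gives, for every $n$,
$$\mathbb E\|\widehat x-x^\star\|_H^2\le\Big(1-\frac1{\tilde\kappa}\Big)^n\|e_0\|_H^2+\min\Big\{2,\,1+\frac{3\tilde\kappa}n\Big\}\frac{\operatorname{tr}(H^{-1}\Sigma)}n .$$

### 5.2 An unknown Hessian

Fix $D,\sigma>0$. Fix also either noise-dominated parameters $(\mu,L,\zeta)$ for Assumption A, or parameters $(\mu,\ell)$ for Assumption A′. Let $\mathcal P_d$ contain the instances on $\mathbb R^d$ that satisfy the chosen assumption, together with
$$\|e_0\|_2\le D,\qquad\operatorname{tr}(\Sigma)\le\sigma^2 .$$
Let $\mathcal Q_d\subset\mathcal P_d$ contain those that also satisfy Assumptions B and C.

**Theorem 5.3.** *For every $n\ge1$,*
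$$\sup_d\;\inf_{\widehat x}\;\sup_{\mathcal Q_d}\;\mathbb E\|\widehat x-x^\star\|_2^2=\mathbb E\left[\Big(\frac1{D^2}+\frac{\mu^2N}{p\sigma^2}\Big)^{-1}\right].\tag{5.1}$$
*In every dimension, Algorithm 1 with $G=\frac p\mu I$ and $\alpha=p\sigma^2/(\mu D)^2$ has risk at most this value. Its version with $M$ runs loses a factor of at most $1+np/M$.*

*Proof.* Lemma 2.1 with $c=p$ gives (4.1), and $\tau_G\le\sigma/\mu$. By Proposition 4.2, the risk is at most
$$\frac{\sigma^2}{\mu^2}\Big(\frac p\alpha\beta_n(\alpha)+\gamma_n(\alpha)\Big)=\frac{p\sigma^2}{\mu^2}\,\mathbb E\frac1{N+\alpha}.$$
This is the right side of (5.1). The claim for $M$ runs follows from (4.2).

For the lower bound, use (3.2) with $A=\mu I$ and $\Sigma=\sigma^2I/d$. This instance satisfies whichever assumption was chosen. Give $x^\star$ the prior $\mathcal N(x_0,D_1^2I/d)$, where $D_1<D$. By (3.5), the Bayes risk is the right side of (5.1) with $D_1$ in place of $D$.

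By projection, we may assume that $\|\widehat x-x_0\|_2\le D$. Minimizers outside this ball then contribute at most
$$\mathbb E\big[(D+\|e_0\|_2)^2\,\mathbf 1\{\|e_0\|_2>D\}\big]$$
to the average risk. This tends to zero as $d\to\infty$, because $\|e_0\|_2\to D_1$ in probability and its fourth moments are bounded. Finally, let $D_1\uparrow D$. ∎

The same scalar stepsize also adapts to $\operatorname{tr}(\Lambda)$, which can be far smaller than $\sigma^2/\mu^2$.

**Theorem 5.4.** *Suppose that Assumptions A, B and C hold with noise-dominated parameters. For every $n\ge1$, Algorithm 1 with $G=\frac p\mu I$ and $\alpha=0$ satisfies*
$$\mathbb E\|\widehat x-x^\star\|_2^2\le q^n\|e_0\|_2^2+(\gamma_n^\star+4q^n)\operatorname{tr}(\Lambda).$$

The proof is in Appendix A.2. The argument of Proposition 3.1 with $A=\mu I$ shows that $q^n$ cannot be reduced, and that the second coefficient is then optimal up to $4q^n$.

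### 5.3 Acceleration and correlated noise

A *linear method* on $m$ samples has an output of the form
$$x_0+\sum_{\emptyset\ne S=\{i_1<\dots<i_k\}\subseteq[m]}c_S\,A_{i_k}\cdots A_{i_2}\nabla f(x_0,z_{i_1}),\tag{5.2}$$
where the $c_S$ are deterministic scalars. Euclidean SA, its momentum variants and VISOR are all of this form. This follows by induction from
$$\nabla f(y,z_i)=\nabla f(x_0,z_i)+A_i(y-x_0),$$
since these methods evaluate each sample only at points computed from earlier samples.

Given $n\ge m$ samples, the *order average* of the method is its mean output over all ordered selections of $m$ distinct samples. The next theorem shows that a linear method with small $\beta$ has a nearly optimal order average, even if its own $\gamma$ is large.

**Theorem 5.5.** *Suppose that Assumption B and condition (2.1) hold. Suppose that a linear method on $1\le m\le(n-1)/2$ samples satisfies (3.1) on this instance for every $x_0$. Let $\widehat x$ be its order average, and put*
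$$\theta_n=8\sqrt{\beta/n}+e^{-np/8}\big(\sqrt{2/n}+\sqrt\gamma\big),\qquad \tilde\gamma_n=\frac1n\Big(1+\frac{2R}{n-1}+\frac{16R^2}{(n-1)(n-2)}\Big).$$
*Then*
$$\|\widehat x-x^\star\|_{L^2}\le\sqrt\beta\,\|e_0\|+\big(\sqrt{\tilde\gamma_n}+\theta_n\big)\tau .$$
*If Assumption C also holds, then*
$$\mathbb E\|\widehat x-x^\star\|^2\le\beta\|e_0\|^2+\big(\sqrt{\gamma_n^\star}+\theta_n\big)^2\tau^2 .$$

The proof is in Appendix A.3. To apply the theorem, put $n_0=\sqrt{L/\mu}+\zeta^2/\mu^2$. We use the following consequence of [1, Theorem 5.4]. Under Assumptions A and B, for all positive integers $K$ and $n_1$, accelerated VISOR satisfies (1.2) with $(\beta,\gamma)=(2^{-K},20/n_1)$. It uses at most $C_0Kn_0+3n_1$ samples, where $C_0$ is universal.

**Corollary 5.6.** *There are universal constants $c,C>0$ with the following property. Under Assumptions A, B and C, and for $n\ge Cn_0$, order-averaged VISOR satisfies*
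$$\mathbb E\|\widehat x-x^\star\|_2^2\le\gamma_n^\star\operatorname{tr}(\Lambda)+Ce^{-cn/n_0}\Big(\|e_0\|_2^2+\frac{\operatorname{tr}(\Lambda)}n\Big).$$
*Without Assumption C, its root mean squared error is at most*
$$\sqrt{\tilde\gamma_n\operatorname{tr}(\Lambda)}+Ce^{-cn/n_0}\Big(\|e_0\|_2+\sqrt{\operatorname{tr}(\Lambda)/n}\Big).$$

*Proof.* Take $K=\lfloor n/(4C_0n_0)\rfloor$ and $n_1=\lfloor n/20\rfloor$, so that $m\le0.4n\le(n-1)/2$. Since $1/p\le n_0$, both $\sqrt\beta$ and $\sqrt n\,\theta_n$ are at most $C'e^{-c'n/n_0}$ for universal constants $c',C'$. Apply Theorem 5.5, using $\gamma_n^\star\le2/n$. ∎

By (3.4), the first bound is optimal to every order in the expansion of Section 3.2. Without exogeneity, the second-order term in the upper bound is twice the one in the lower bound. In either case, using only $M$ random orderings adds at most $1/M$ times the risk of VISOR itself.

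## 6 Sharp sample complexity in the general setting

We now drop Assumptions B and C and work in the Euclidean norm. Averaging no longer commutes with gradient steps, so we symmetrize after every step. Put $x_\emptyset=x_0$. For $S\subseteq[n]$ with $|S|=t\ge1$, define
$$x_S=\frac1t\sum_{i\in S}\Big(x_{S\setminus\{i\}}-\frac{c_t}\mu\nabla f(x_{S\setminus\{i\}},z_i)\Big).\tag{6.1}$$
For quadratic losses and $c_t\equiv p$, the point $x_{[n]}$ is the estimator of Theorem 5.4. The recursion visits $2^n$ subsets, so this section concerns sample complexity only.

**Theorem 6.1.** *Suppose that the hypotheses of Lemma 2.1 hold and that $\operatorname{tr}(\Sigma)\le\sigma^2$. Let $0<\delta\le\frac12$ and $np\ge3\delta^{-2}\log(4/\delta)$. Set $c_t=p$ for $t\le\lceil(1-\delta)n\rceil$, and $c_t=\delta p$ afterwards. Then*
$$\|x_{[n]}-x^\star\|_{L^2}\le q^{(1-\delta)n/2}\|e_0\|_2+(1+4\delta)\frac\sigma{\mu\sqrt n}.$$

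*Proof.* Let $u_t=\|x_S-x^\star\|_{L^2}$ for $|S|=t$. In (6.1), write $\nabla f(\cdot,z_i)=h_i+\xi_i$. The mean of the $\xi_i$ has $L^2$ norm at most $\sigma/\sqrt t$. Since $z_i$ is independent of $x_{S\setminus\{i\}}$, Lemma 2.1 and the triangle inequality give
$$u_t\le\sqrt{1-2c_t+c_t^2/p}\;u_{t-1}+\frac{c_t\sigma}{\mu\sqrt t}.$$

Put $m=\lceil(1-\delta)n\rceil$. Since $\sqrt q\le1-p/2$,
$$u_m\le q^{m/2}u_0+\frac{p\sigma}\mu\sum_{t=1}^m\frac{(1-p/2)^{m-t}}{\sqrt t}\le q^{m/2}u_0+\frac{4\sigma}{\mu\sqrt m}.$$
The last step is Chebyshev's sum inequality. The increasing sequence $(1-p/2)^{m-t}$ has sum at most $2/p$, and the decreasing sequence $t^{-1/2}$ has mean at most $2/\sqrt m$.

Each of the remaining $\lfloor\delta n\rfloor\ge\delta n/2$ steps has contraction factor at most $1-\delta p(1-\delta/2)$. The product of these factors is at most $e^{-3\delta^2np/8}\le\delta/4$. Hence
$$u_n\le q^{m/2}u_0+\Big(\delta+\frac1{1-\delta/2}\Big)\frac\sigma{\mu\sqrt m}.$$
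The claim follows from $m\ge(1-\delta)n$ and $\delta\le\frac12$. ∎

Let $n^\star(\varepsilon)$ be the least $n$ for which the minimax mean squared error over $\mathcal P_d$ is at most $\varepsilon$ in every dimension.

**Corollary 6.2.** *As $D^2/\varepsilon\to\infty$, uniformly over the other parameters with $R\ge1$,*
$$n^\star(\varepsilon)=(1+o(1))\max\left\{\frac{\sigma^2}{\mu^2\varepsilon},\;\frac{\log(D^2/\varepsilon)}{\log(1+1/R)}\right\}.$$

*Proof.* Call the maximum $\bar n$, and note that $1+1/R=1/q$.

The right side of (5.1) is at least $q^nD^2$, from the event $N=0$. By Jensen's inequality it is also at least $(D^{-2}+n\mu^2/\sigma^2)^{-1}$. Therefore $n^\star(\varepsilon)\ge(1-\varepsilon/D^2)\bar n$.

For the upper bound, fix $\delta\in(0,\frac12]$ and take $n=\lceil(1+4\delta)^2(1-\delta)^{-2}\bar n\rceil$. Since $p\le\frac12$, we have $p\bar n\ge\frac12\log(D^2/\varepsilon)$, so Theorem 6.1 eventually applies. Its second term is at most $(1-\delta)\sqrt\varepsilon$.

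Since $(1-\delta)n\ge(1+\delta)\bar n$, its first term is at most $\sqrt\varepsilon\,(\varepsilon/D^2)^{\delta/2}$. This is eventually below $\delta\sqrt\varepsilon$. Let $\delta\to0$. ∎

To first order, the samples spent on forgetting $x_0$ thus also count in full toward reducing the variance.

## 7 Discussion

For exogenous quadratic problems, multiplicative noise of relative size $R$ is exactly as harmful, in the worst case, as observing each sample with probability $1/(1+R)$. Averaging SA over orderings extends the Bayes rule for missing observations to the whole class without increasing its risk bound. The order average of a linear method depends only on its behavior without noise (Appendix A.1). Variance reduction can therefore be viewed as a way to approximate that average with few orderings.

Three questions remain. Without exogeneity, our bounds on the second-order term differ by a factor of two. Under Assumption A, we do not know whether (5.1) remains exact when $L/\mu>1+2R$. For non-quadratic losses, we obtain only the leading constant, and only in terms of $\sigma^2/\mu^2$ rather than $\operatorname{tr}(\Lambda)$.

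## References

[1] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[2] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[3] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

[4] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

[5] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[6] C. J. Li, W. Mou, M. Wainwright and M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

[7] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. *JMLR*, 2018.

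[8] D. Cortild, L. Ketels, J. Peypouquet and G. Garrigos. Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965.

[9] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[10] Q. Zhao, X. Li and Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

[11] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

[12] D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.

[13] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[14] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

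[15] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan and S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 2004.

[16] P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[18] S. Tokdar, R. Martin and J. Ghosh. Consistency of a recursive estimate of mixing distributions. *Ann. Statist.*, 2009.

[19] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[20] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[21] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

[22] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

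# Appendix

## A Proofs deferred from Sections 1 and 5

### A.1 An orthogonal expansion

The error of the linear method (5.2) is $Xe_0+Y$, where
$$X=I+\sum_Sc_SA_{i_k}\cdots A_{i_1},\qquad Y=\sum_Sc_SA_{i_k}\cdots A_{i_2}\xi_{i_1}.$$
Write $\bar X$ and $\bar Y$ for their order averages. These depend on the coefficients only through the polynomials
$$Q(t)=\sum_Sc_St^{|S|-1},\qquad P(t)=1+Q(t)\,t .$$
Under Assumption C, $\bar Xe_0$ and $\bar Y$ are orthogonal.

For a polynomial $g$, expand $g(A+\Delta)$ as a noncommutative polynomial. Keep the terms with exactly $k$ occurrences of $\Delta$, and label those occurrences $\Delta_k,\dots,\Delta_1$ from left to right. Call the result $g^{[k]}(\Delta_k,\dots,\Delta_1)$.

Substituting $A_i=A+\Delta_i$ gives $\bar Y=\sum_{k=0}^{n-1}Z_k$, where $Z_k$ is the mean of
$$Q^{[k]}(\Delta_{j_k},\dots,\Delta_{j_1})\,\xi_i\tag{A.1}$$
over all ordered tuples of distinct indices $(i,j_1,\dots,j_k)$. Define
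$$a_k=\sup_{\|u\|=1}\big\|Q^{[k]}(\Delta_k,\dots,\Delta_1)Au\big\|_{L^2}.$$

**Lemma A.1.** *The $Z_k$ are orthogonal, and*
$$\mathbb E\|Z_k\|^2\le(k+1)\,\frac{a_k^2\,\tau^2}{n\binom{n-1}k}.$$
*Under Assumption C, the factor $k+1$ can be omitted.*

*Proof.* By independence, each term (A.1) has $L^2$ norm at most $a_k\tau$. Terms with different index sets $\{i,j_1,\dots,j_k\}$ are orthogonal. Indeed, some sample then appears in only one of them, and it appears linearly through a centered factor.

It follows that the $Z_k$ are orthogonal. Grouping by index set also writes $Z_k$ as a mean of $\binom n{k+1}=\frac n{k+1}\binom{n-1}k$ orthogonal vectors, each of norm at most $a_k\tau$.

Under Assumption C, terms with different $i$ are orthogonal as well, as one sees by conditioning on all the $A_j$. We may then group by $(i,\{j_1,\dots,j_k\})$, which gives $n\binom{n-1}k$ groups. ∎

### A.2 Proof of Theorem 5.4

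Put $\eta=p/\mu$ and $\bar B=I-\eta A$, so that $\|\bar B\|_2\le q$. Lemma 2.1 and Jensen's inequality give $\mathbb E\|\bar Xe_0\|_2^2\le q^n\|e_0\|_2^2$.

For the last iterate of SA, $Q(t)=-\eta\sum_{j=0}^{n-1}(1-\eta t)^j$. Therefore
$$Q^{[k]}A=-(-\eta)^k\sum_{j_0+\dots+j_k\le n-1-k}\bar B^{j_k}\Delta_k\cdots\bar B^{j_1}\Delta_1\,\bar B^{j_0}\,\eta A .$$
Fix $j_1,\dots,j_k$, with sum $l$. The sum of $\bar B^{j_0}\eta A$ over $j_0$ telescopes to $I-\bar B^{\,n-k-l}$, whose norm is at most $1+q^{n-k-l}$.

Remove the other factors from the left. Since $\mathbb E\|\Delta_iu\|_2^2\le\zeta^2\|u\|_2^2$ and $\eta\zeta=p\sqrt R$,
$$a_k\le R^{k/2}\sum_{l=j_1+\dots+j_k\le n-1-k}p^k\big(q^l+q^{n-k}\big)=R^{k/2}\big(\mathbb P(N'\ge k)+q\,\mathbb P(N'=k)\big).$$
Here the sum of $p^kq^l$ is the probability that the $k$th success occurs within $n-1$ trials, and the number of tuples is $\binom{n-1}k$.

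Write $\pi_k=\mathbb P(N>k)$ and $\pi'_k=\mathbb P(N'=k)$. Then $\mathbb P(N'\ge k)=\pi_k+q\pi'_k$ and $r_k\pi_k'=q^{n-1}$. Lemmas A.1 and 3.2 give
$$\mathbb E\|\bar Y\|_2^2\le\frac{\tau^2}n\sum_{k=0}^{n-1}r_k(\pi_k+2q\pi'_k)^2=\tau^2\Big(\gamma_n^\star+\frac{4q^n}n\sum_{k=0}^{n-1}(\pi_k+q\pi_k')\Big).$$
The last sum equals $np+q\le n$. Adding the two orthogonal contributions proves the theorem. ∎

### A.3 Proof of Theorem 5.5

Taking $x_0=x^\star$ in (3.1) gives $\mathbb E\|Y\|^2\le\gamma\tau^2$. Letting $x_0$ tend to infinity along a line gives $\mathbb E\|Xu\|^2\le\beta\|u\|^2$ for all $u$. By Jensen's inequality, the same bound holds for $\bar X$.

It remains to bound $\|\bar Y\|_{L^2}$. We split its expansion at $J=\lfloor np/2\rfloor$.

**High orders.** Substitute $A_i=A+\Delta_i$ in $Y$. Let $Y_T$ collect the terms whose random factors have index set $T\subseteq[m]$. As in Lemma A.1, the $Y_T$ are orthogonal, and the order average of $Y_T$ has squared norm at most $\|Y_T\|_{L^2}^2/\binom n{|T|}$.

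The vector $Z_k$ is the sum of these order averages over $|T|=k+1$. By Cauchy–Schwarz,
$$\mathbb E\|Z_k\|^2\le\frac{\binom m{k+1}}{\binom n{k+1}}\sum_{|T|=k+1}\mathbb E\|Y_T\|^2\le2^{-k-1}\sum_{|T|=k+1}\mathbb E\|Y_T\|^2 .$$
Consequently,
$$\Big\|\sum_{k>J}Z_k\Big\|_{L^2}\le2^{-np/4}\sqrt\gamma\,\tau\le e^{-np/8}\sqrt\gamma\,\tau.\tag{A.2}$$

**Low orders.** Define $a'_k=\sup_{\|u\|=1}\|P^{[k]}(\Delta_k,\dots,\Delta_1)u\|_{L^2}$. Expand $X=\sum_TX_T$ in the same way as $Y$. The vectors $X_Tu$ are orthogonal.

After relabeling the indices of each $T$ in increasing order, $P^{[k]}$ is the sum of the $X_T$ with $|T|=k$. The triangle inequality and Cauchy–Schwarz therefore give
$$(a'_k)^2\le\binom mk\beta .$$

The identity $P(t)=1+Q(t)t$ gives $Q^{[0]}A=P^{[0]}-I$. For $k\ge1$, it gives
$$Q^{[k]}(\Delta_k,\dots,\Delta_1)A=P^{[k]}(\Delta_k,\dots,\Delta_1)-\big(Q^{[k-1]}(\Delta_k,\dots,\Delta_2)A\big)A^{-1}\Delta_1 .$$
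By independence and (2.1), $a_0\le1+a_0'$ and $a_k\le a'_k+\sqrt R\,a_{k-1}$. Hence
$$a_k\le R^{k/2}+\sum_{j=0}^ka'_jR^{(k-j)/2}.$$

For $1\le k\le J$, we have $r_k/r_{k-1}=Rk/(n-k)\le\frac12$. Thus, for $j\le k\le J$,
$$\frac{(a'_j)^2R^{k-j}}{\binom{n-1}k}\le\beta\,\frac{\binom mj}{\binom{n-1}j}\,\frac{r_k}{r_j}\le\beta\,2^{-k}.$$
It follows that
$$a_k\binom{n-1}k^{-1/2}\le\sqrt{r_k}+(k+1)\sqrt{\beta\,2^{-k}} .$$
Now use Lemma A.1, Minkowski's inequality and $\sum_{k\ge0}(k+1)^32^{-k}=52<64$ to obtain
$$\Big\|\sum_{k\le J}Z_k\Big\|_{L^2}\le\frac\tau{\sqrt n}\big(\sqrt\Gamma+8\sqrt\beta\big).\tag{A.3}$$
Here $\Gamma=\sum_{k\le J}(k+1)r_k$ in general, and $\Gamma=\sum_{k\le J}r_k$ under Assumption C.

**Conclusion.** In general, the geometric decay of $r_k$ gives $\Gamma\le1+2r_1+8r_2=n\tilde\gamma_n$. Combining (A.2) and (A.3) with the triangle inequality proves the first claim.

Under Assumption C, $\Gamma\le2$. The Chernoff bound gives $\mathbb P(N>k)\ge1-e^{-np/8}$ for $k\le J$. Lemma 3.2 then yields
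$$\sqrt\Gamma\le\sqrt{n\gamma_n^\star}+\sqrt2\,e^{-np/8}.$$
Therefore $\|\bar Y\|_{L^2}\le(\sqrt{\gamma_n^\star}+\theta_n)\tau$. The second claim follows from the orthogonality of $\bar Xe_0$ and $\bar Y$. ∎

### A.4 Proof of (1.3)

Here $p=1/(1+4s^2)\le\frac15$, $ps^2\ge\frac15$ and $np\ge40$. Theorem 5.4 and Lemma 3.2 give
$$n\,\mathbb E\|\widehat x-x^\star\|_2^2\le2\Big(1+\frac3{40}\Big)+10nq^n,$$
which implies the upper bound.

For the lower bound, write the SA error at time $t$ as $(e_t^{(1)},e_t^{(2)})$. Its second coordinate satisfies
$$e^{(2)}_t=q\,e^{(2)}_{t-1}-p\,\nu_t,\qquad \nu_t=\pm s\big(e^{(2)}_{t-1}-e^{(1)}_{t-1}\big)+\xi_t^{(2)} .$$
The $\nu_t$ are martingale differences. For $t\ge2$, the difference in parentheses contains the independent summand $p\,\xi^{(1)}_{t-1}$. Hence $\mathbb E\nu_t^2\ge s^2\cdot p^2s^4\ge s^2/25$.

Let $w_0,\dots,w_n$ be the weights defining $\bar x$. The second coordinate of $\bar x-x^\star$ is $-v_0-\sum_{t\ge1}v_t\nu_t$, where
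$$v_0=\sum_jw_jq^j,\qquad v_t=p\sum_{j\ge t}w_jq^{j-t}.$$
These coefficients satisfy $\sum_{t\ge0}v_t=1$ and $v_1\le\frac15$. By Cauchy–Schwarz,
$$\mathbb E\|\bar x-x^\star\|_2^2\ge v_0^2+\frac{s^2}{25}\sum_{t\ge2}v_t^2\ge\frac{(4/5)^2}{1+25n/s^2}.$$
At $n=200s^2$, the right side is at least $s^2/(40n)$. ∎
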